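# A direct proof of the Euler error estimate and of Lipschitzian stability in nonlinear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider free-endpoint control problems with twice continuously differentiable data, a closed convex control set, and a coercive second variation. Dontchev and Hager showed that the Euler discretization has a local minimizer whose maximum-norm error is of the order of the mesh spacing plus the averaged modulus of smoothness of the optimal control. This requires coercivity uniformly in the mesh, and a Riemann integrable optimal control that obeys the minimum principle at the mesh points. We prove their theorem from Gronwall's inequality, the mean value theorem, and the existence of a minimum on a compact set. With Ekeland's principle in place of compactness, the same argument gives their theorem on Lipschitzian dependence on a parameter.

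**Key words.** optimal control, Euler approximation, error estimate, coercivity, Lipschitzian stability

**AMS(MOS) subject classifications.** 49M25, 49K40

## 1. Introduction

This paper gives short proofs of two theorems of Dontchev and Hager [6] on the problem

$$\text{minimize }\int_I g(x,u)\,dt\quad\text{subject to}\quad \dot x=f(x,u),\quad x(0)=a,\quad u(t)\in U, \tag{1}$$

where $I=[0,1]$, $x(t)\in R^n$, and $U\subset R^m$ is nonempty, closed, and convex. The main one, [6, Thm. 6], concerns the Euler scheme with $h=1/N$ and $t_i=ih$:

$$\text{minimize }h\sum_{i=0}^{N-1}g(x_i,u_i)\quad\text{subject to}\quad x_{i+1}=x_i+hf(x_i,u_i),\quad x_0=a,\quad u_i\in U. \tag{2}$$

Suppose that the data are smooth, that a coercivity condition holds uniformly in $N$, and that the optimal control $u^*$ is Riemann integrable and obeys the minimum principle at the mesh points. The theorem states that (2) then has a local minimizer with uniform error $O(h+\tau(u^*;h))$, where $\tau$ is the averaged modulus of smoothness. The other result, [6, Thm. 5], is a Lipschitz estimate for local minimizers of a coercive problem whose data depend on a parameter. We prove both in full. The abstract existence theorem [6, Thm. 1] and its other applications are neither used nor reproved.

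The proof in [6], which builds on ideas of Robinson [13], has three stages. First, a linear-quadratic problem is shown to be solvable, with Lipschitz dependence on its data. Next, a contraction principle for set-valued maps produces a solution of the nonlinear optimality conditions. Finally, a second-order sufficiency theorem in two norms, applied after perturbing the coercivity condition, shows that this solution is a local minimizer. Later work on higher-order schemes follows the same pattern [7], [11].

We start from a minimizer instead. Minimize the discrete cost over the admissible controls in a small maximum-norm ball centered at the samples of $u^*$. This set is compact. The center is a competitor at each mesh point separately, which gives a pointwise inequality that does not involve the radius. An a priori estimate converts this inequality into the error bound. The bound places the minimizer in the interior of the ball, so it is a local minimizer of (2). We never solve a linear-quadratic problem, construct a fixed point, perturb the coercivity condition, or expand the cost to second order.

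The ingredients have earlier sources. Restricting a discrete problem to a ball, and then showing that the restriction is inactive, is a familiar device in the finite element analysis of elliptic control problems. The closest precedents are the maximum-norm results of Casas and Tröltzsch [3] and of Arada, Casas, and Tröltzsch [2]. For ordinary differential equations, see Choi and Choi [4], who use an $L^2$ ball, and the related analysis of control-affine problems in [1]. The passage from an $L^2$ bound to a pointwise bound comes from Hager [10] and [6, § 7]. Absorbing the linearization error is the usual argument for the stability of strong metric subregularity; see Cibulka, Dontchev, and Kruger [5, Thm. 2.1]. Subregularity is known to give discretization estimates [5], [12], but by itself it does not give a discrete solution. Our contribution is to combine these ideas so that one a priori estimate settles the error bound, the location of the minimizer, and its local optimality.

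Section 2 proves this estimate, for discrete and continuous time together. Section 3 deduces the main theorem, and § 4 treats dependence on a parameter.

## 2. Abstract theory

Let $T$ be either the mesh $\{t_0,\dots,t_{N-1}\}$, with mass $h$ at each point, or the interval $I$, with Lebesgue measure. Only the mesh is needed for the main theorem. In the two cases, respectively, put

$$(V\phi)_i=h\sum_{j<i}\phi_j,\quad (V^*\phi)_i=h\sum_{j>i}\phi_j;\qquad (V\phi)(t)=\int_0^t\phi,\quad (V^*\phi)(t)=\int_t^1\phi .$$

Functions on $T$ are bounded and measurable, and null sets are disregarded. We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|$ for the $L^\infty$ norm, $\|\cdot\|_\theta$ for the $L^\theta$ norm, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. In both cases,

$$\langle V\phi,\psi\rangle=\langle\phi,V^*\psi\rangle,\qquad \max\{\|V\phi\|,\|V^*\phi\|\}\le\|\phi\|_1\le\|\phi\|_2\le\|\phi\|.$$

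Gronwall's inequality states that $|\phi|\le b+kV|\phi|$ implies $\|\phi\|\le be^k$, for constants $b,k\ge0$, and likewise for $V^*$.

A control is *admissible* if its values lie in $U$. Problems (1) and (2) both take the form

$$\text{minimize } J(u)=\int_T g(x,u)\ \text{ over admissible }u,\quad\text{where } x=a+Vf(x,u). \tag{3}$$

For $z=(x,u,\lambda)$, let $H(z)=g(x,u)+\lambda^Tf(x,u)$. Subscripts $x,u,\lambda$ denote partial derivatives, so $H_\lambda=f$. We write $z(u)=(x,u,\lambda)$ for the triple in which $x$ is the state in (3) and $\lambda$ solves the adjoint equation $\lambda=V^*H_x(x,u,\lambda)$.

Fix a matrix function on $T$, with blocks corresponding to $x,u,\lambda$:

$$M=\begin{bmatrix}Q&S&A^T\\ S^T&R&B^T\\ A&B&0\end{bmatrix},\qquad \|M\|\le\beta .$$

Throughout this section we assume *coercivity*: there is an $\alpha>0$ such that, whenever $d$ is a difference of two admissible controls and $y=V(Ay+Bd)$,

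$$d^TRd\ge\alpha|d|^2\quad\text{pointwise}, \tag{4}$$

$$\langle y,Qy\rangle+2\langle y,Sd\rangle+\langle d,Rd\rangle\ge\alpha\|d\|_2^2. \tag{5}$$

**Lemma 1.** *There is a constant $c_0\ge1$, depending only on $\alpha$ and $\beta$, with the following property. If $d$ is a difference of admissible controls, $\eta\ge0$, and, pointwise,*

$$|\xi-V(A\xi+Bd)|\le\eta,\qquad |\pi-V^*(Q\xi+Sd+A^T\pi)|\le\eta,\qquad d^T(S^T\xi+Rd+B^T\pi)\le\eta|d|,$$

*then $\|(\xi,d,\pi)\|\le c_0\eta$.*

*Proof.* Let $c$ denote constants depending only on $\alpha$ and $\beta$. Define $y$ and $\mu$ by

$$y=V(Ay+Bd),\qquad \mu=V^*(Qy+Sd+A^T\mu).$$

Gronwall's inequality, applied first to the state and then to the adjoint, gives

$$\|y\|+\|\mu\|\le c\|d\|_2,\qquad \|\xi-y\|+\|\pi-\mu\|\le c\eta. \tag{6}$$

The third hypothesis therefore implies

$$d^T(S^Ty+Rd+B^T\mu)\le c\eta|d|. \tag{7}$$

Since $V^*$ is the adjoint of $V$, we have $\langle Ay+Bd,\mu\rangle=\langle y,Qy+Sd+A^T\mu\rangle$, that is, $\langle Bd,\mu\rangle=\langle y,Qy+Sd\rangle$. Thus the left side of (7) integrates to the left side of (5), and $\|d\|_2\le c\eta$. By (6), the functions $y,\mu,\xi,\pi$ are all bounded by $c\eta$. Now (4) and (7) give $\alpha|d|^2\le c\eta|d|$ pointwise, so $\|d\|\le c\eta$. □

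Next, fix a reference triple $z^*=(x^*,u^*,\lambda^*)$, with $u^*$ admissible and with $x^*$ continuous if $T=I$. Assume, for some $\rho>0$, that $f$ and $g$ are $C^2$ on an open set containing the closed $\rho$-neighborhood of the range of $(x^*,u^*)$, and that

$$|\nabla^2H(z)-M(t)|\le\frac1{2c_0}\quad\text{whenever } |z-z^*(t)|\le\rho. \tag{8}$$

**Corollary 1.** *Let $z$ and $z'$ be triples within distance $\rho$ of $z^*$, with admissible controls $u$ and $u'$. If, pointwise,*

$$\begin{aligned}|x-x'-V(H_\lambda(z)-H_\lambda(z'))|&\le\eta,\\ |\lambda-\lambda'-V^*(H_x(z)-H_x(z'))|&\le\eta,\\ (u-u')^T(H_u(z)-H_u(z'))&\le\eta|u-u'|,\end{aligned}$$

*then $\|z-z'\|\le2c_0\eta$.*

*Proof.* By (8) and the mean value theorem, $\nabla H(z)-\nabla H(z')=M(z-z')+e$ with $\|e\|\le\|z-z'\|/(2c_0)$. Lemma 1 applies to $z-z'$ with $\eta+\|e\|$ in place of $\eta$. Hence $\|z-z'\|\le c_0\eta+\frac12\|z-z'\|$. □

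Suppose now that $z^*$ satisfies the optimality conditions of (3) up to an error $\eta$:

$$\begin{gathered}|x^*-a-Vf(x^*,u^*)|\le\eta,\qquad |\lambda^*-V^*H_x(z^*)|\le\eta,\\ H_u(z^*)^T(v-u^*)\ge-\eta|v-u^*|\quad\text{for every admissible }v.\end{gathered} \tag{9}$$

Given $r>0$, let $K$ be the set of admissible $u$ with $\|u-u^*\|\le r$. The next lemma records two routine first-order facts.

**Lemma 2.** *There is an $r>0$, depending only on $\beta$ and $\rho$, such that the following hold when $\eta\le r$.*

(a) *For each $u\in K$, the triple $z(u)$ exists and $\|z(u)-z^*\|\le\rho$.*

(b) *If $u\in K$ minimizes $v\mapsto J(v)+\varepsilon\|v-u\|_1$ over $K$, where $\varepsilon\ge0$, then for each $v\in K$,*

$$H_u(z(u))^T(v-u)\ge-\varepsilon|v-u|\quad\text{pointwise}. \tag{10}$$

*Proof.* (a) Here $c$ depends only on $\beta$. On the balls in (8) we have $|\nabla^2H|\le\beta+1$. As long as $(x,u,\lambda^*)$ stays in these balls,

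$$|x-x^*|\le\eta+(\beta+1)(r+V|x-x^*|),$$

so $|x-x^*|\le cr$. If $r$ is a small enough multiple of $\rho$, this keeps $(x,u,\lambda^*)$ within $\rho/2$ of $z^*$. By induction on $i$, or by continuation in $t$, the state exists and obeys this bound on all of $T$. The adjoint equation is linear in $\lambda$, and

$$H_x(x,u,\lambda)-H_x(z^*)=f_x(x,u)^T(\lambda-\lambda^*)+\big(H_x(x,u,\lambda^*)-H_x(z^*)\big).$$

Thus $|\lambda-\lambda^*|\le cr+(\beta+1)V^*|\lambda-\lambda^*|$. Consequently $\|z(u)-z^*\|\le cr$, and we choose $r$ so that $cr\le\rho$.

(b) Let $E\subset T$ be measurable and put $d=1_E(v-u)$. Then $u+sd\in K$ for $0\le s\le1$. At $s=0$, the derivative of the state is the solution of $y=V(f_xy+f_ud)$, and that of the cost is $\langle g_x,y\rangle+\langle g_u,d\rangle$. The adjoint equation gives $\langle\lambda,f_xy+f_ud\rangle=\langle H_x,y\rangle$, that is, $\langle\lambda,f_ud\rangle=\langle g_x,y\rangle$. So the derivative of the cost is $\langle H_u(z(u)),d\rangle$. By minimality, it is at least $-\varepsilon\|d\|_1$. Since $E$ is arbitrary, (10) follows. □

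**Theorem 1.** *Assume (4), (5), (8), and (9), with $2c_0\eta<r$, where $r$ is given by Lemma 2. If $u$ minimizes $J$ over $K$, then*

$$\|z(u)-z^*\|\le2c_0\eta,$$

*and $u$ is a strict local minimizer of (3) in the $L^\infty$ norm.*

*Proof.* Take $\varepsilon=0$ and $v=u^*$ in (10), and add the last inequality of (9) with $v=u$. This gives

$$(u-u^*)^T(H_u(z(u))-H_u(z^*))\le\eta|u-u^*|.$$

The other two hypotheses of Corollary 1, for the pair $z(u),z^*$, are the first two inequalities of (9). This proves the estimate. In particular $\|u-u^*\|<r$, so $K$ contains every admissible control close to $u$, and $u$ is a local minimizer of (3).

If $u'$ also minimizes $J$ over $K$, then (10), written for $u$ and for $u'$, shows that Corollary 1 applies to $z(u),z(u')$ with $\eta=0$. Hence $u'=u$, and the local minimum is strict. □

## 3. Euler's method

Let $(x^*,u^*)$ solve (1), with $u^*$ Riemann integrable. Assume that, for some $\delta>0$, the functions $f$ and $g$ are $C^2$ on a closed set containing the ball of radius $\delta$ about $(x^*(t),u^*(t))$ for every $t\in I$. Let $z^*=(x^*,u^*,\lambda^*)$, where $\dot\lambda^*=-H_x(z^*)$ and $\lambda^*(1)=0$. The symbol $\dot x^*(t)$ stands for $f(x^*(t),u^*(t))$ at every $t$. As in the proof in [6], the minimum principle is understood to hold at the mesh points (see Remark 1):

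$$u^*(t_i)\in U,\qquad H_u(z^*(t_i))^T(v-u^*(t_i))\ge0\quad\text{for all }v\in U,\ 0\le i<N. \tag{11}$$

We take $M(t_i)=\nabla^2H(z^*(t_i))$. With this choice, (4) and (5) on the mesh are exactly the assumptions (74)–(76) of [6].

The averaged modulus of smoothness of Sendov and Popov is

$$\tau(u;h)=\int_I\omega(u;t,h)\,dt,$$

where $\omega(u;t,h)$ is the supremum of $|u(s)-u(s')|$ over $s,s'\in I\cap[t-h/2,t+h/2]$. It tends to zero with $h$ if $u$ is Riemann integrable, and it is $O(h)$ if $u$ has bounded variation [14, pp. 8–11].

**Theorem 2** ([6, Thm. 6]). *Under the assumptions above, suppose that (4) and (5) hold on the mesh with $\alpha$ independent of $N$. Then, for all large $N$, problem (2) has a strict local minimizer $(x^h,u^h)$ such that the quantities*

$$\max_{0\le i<N}|u^*(t_i)-u_i^h|,\qquad \max_{0\le i\le N}|x^*(t_i)-x_i^h|,$$

$$\max_{0\le i\le N}|\lambda^*(t_i)-\lambda_i^h|,\qquad \max_{0\le i<N}\Big|\dot x^*(t_i)-\frac{x^h_{i+1}-x^h_i}{h}\Big|$$

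*are all $O(h+\tau(u^*;h))$. Here $\lambda^h_N=0$ and $\lambda_i^h=\lambda_{i+1}^h+hH_x(x_i^h,u_i^h,\lambda_{i+1}^h)$. If $u^*$ has bounded variation, all four quantities are $O(h)$.*

*Proof.* We apply Theorem 1 on the mesh, with the samples of $z^*$ as the reference triple. The range of $z^*$ has compact closure, and $H$ is $C^2$ near this closure. So $\beta$, $c_0$, a radius $\rho$ satisfying (8), and $r$ can all be chosen independently of $N$.

To check (9), let $\phi$ be either $f(x^*,u^*)$ or $H_x(z^*)$. The map $\nabla H$ is Lipschitz on the compact set just mentioned, and $x^*,\lambda^*$ are Lipschitz on $I$. Hence, with $c$ independent of $N$,

$$|\phi(t)-\phi(t_j)|\le c\big(h+\omega(u^*;\tfrac12(t+t_j),h)\big)\quad\text{for }t_j\le t\le t_{j+1}.$$

Integrating, with the substitution $s=\frac12(t+t_j)$, and summing, we find

$$\sum_{j=0}^{N-1}\int_{t_j}^{t_{j+1}}|\phi(t)-\phi(t_j)|\,dt\le c\big(h+2\tau(u^*;h)\big). \tag{12}$$

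Now $x^*(t_i)=a+\int_0^{t_i}f(x^*,u^*)$ and $\lambda^*(t_i)=\int_{t_i}^1H_x(z^*)$. So the first two residuals in (9) are bounded by (12), apart from the term $hH_x(z^*(t_i))=O(h)$ omitted from the sum defining $V^*$. The third inequality follows from (11). Thus (9) holds with $\eta=O(h+\tau(u^*;h))$, and $2c_0\eta<r$ for large $N$.

The set $K$ is nonempty and compact, and $J$ is continuous on it. Let $u^h$ minimize $J$ over $K$. The value of $z(u^h)$ at $t_i$ is $(x_i^h,u_i^h,\lambda_{i+1}^h)$. By Theorem 1, $(x^h,u^h)$ is a strict local minimizer of (2), and

$$|(x_i^h,u_i^h,\lambda_{i+1}^h)-z^*(t_i)|\le2c_0\eta,\qquad 0\le i<N.$$

Each of $x^h,\lambda^h,x^*,\lambda^*$ changes by $O(h)$ in one step. This accounts for the shifted index of $\lambda^h$ and for the values $x_N^h$ and $\lambda_0^h$, and gives the first three estimates. The fourth follows because $(x_{i+1}^h-x_i^h)/h=f(x_i^h,u_i^h)$ and $f$ is Lipschitz on the balls in (8). □

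*Remark 1.* In [6] the minimum principle is displayed for almost every $t$. The proof there uses (11), in asserting that the sampled triple solves the auxiliary inclusion. Condition (11) is automatic where $u^*$ is continuous, but it cannot be omitted. Take $f=0$, $g=u^2$, $U=R$, and let $u^*$ vanish except that $u^*(0)=1$. Then $\tau(u^*;h)=h/2$ and $u^h=0$, while the error at $t_0$ is 1.

*Remark 2.* Except in the proof of strictness, coercivity was used only for $d=u^h-u^*$. A local minimizer satisfying all four estimates therefore exists if (4) and (5) hold merely for directions with $d_i\in U-u^*(t_i)$. This assumption is strictly weaker than that of [6], as shown by $f=0$, $U=[0,\infty)^2$, $g=u_1^2+4u_1u_2+u_2^2$, and $u^*=0$. The corresponding continuous-time condition is discussed, in connection with subregularity, in [12, § 4].

## 4. Optimal control

Now let the data $f_p,g_p$ of (1) depend on a parameter $p$ in a metric space with a distinguished point $0$. Denote the cost and the Hamiltonian by $J_p$ and $H_p$, and fix $\theta\in[1,\infty]$. Let $(x_0,u_0)\in W^{1,\theta}\times L^\infty$ be a solution for $p=0$, with adjoint $\lambda_0$. The triple $z_0=(x_0,u_0,\lambda_0)$ satisfies the minimum principle almost everywhere.

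Assume that a closed set $\Delta$ contains the ball of a fixed radius $\delta>0$ about $(x_0(t),u_0(t))$ for almost every $t$. Assume also that $f_p$, and the first two derivatives of $f_p$ and $g_p$ in $(x,u)$, are jointly continuous for $(x,u)\in\Delta$ and $p$ near $0$. We take $T=I$ and $M=\nabla^2H_0(z_0)$.

Since $K$ need no longer be compact, we use Ekeland's principle [9] in the following form. If $J$ is continuous and bounded below on a nonempty complete metric space and $\varepsilon>0$, then there is a point $u$ with $J(u)\le\inf J+\varepsilon$ that minimizes $v\mapsto J(v)+\varepsilon\,\mathrm{dist}(v,u)$.

**Theorem 3** ([6, Thm. 5]). *Under these assumptions, suppose that (5) holds. Then there are $\kappa,s>0$ such that, for each $p$ within distance $s$ of $0$, the problem has a strict local minimizer $(x_p,u_p)$ with adjoint $\lambda_p$. The triple $z_p=(x_p,u_p,\lambda_p)$ is the given one when $p=0$, and tends to it in $W^{1,\theta}\times L^\infty\times W^{1,\theta}$ as $p\to0$. For any two such parameters $p$ and $q$,*

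$$\|x_p-x_q\|_{W^{1,\theta}}+\|u_p-u_q\|+\|\lambda_p-\lambda_q\|_{W^{1,\theta}}\le\kappa D(p,q), \tag{13}$$

*where*

$$D(p,q)=\|(f_q-f_p)(x_p,u_p)\|_\theta+\|\nabla_u(H_q-H_p)(z_p)\|+\|\nabla_x(H_q-H_p)(z_p)\|_\theta .$$

*Proof.* We first derive (4) from (5), by an argument going back to Dunn and Tian [8]. Let $t<1$ be a Lebesgue point of the block $R$, let $v,w\in U$, and take $d=(v-w)1_{[t,t+\varepsilon]}$ in (5). Then $\|y\|=O(\varepsilon)$, so the terms containing $y$ are $O(\varepsilon^2)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $(v-w)^TR(t)(v-w)\ge\alpha|v-w|^2$.

Take $z^*=z_0$. By continuity and compactness, (8) holds for $H_p$, with a single $\rho$, for all $p$ near $0$. Also, (9) holds for the data $f_p,g_p$ with $\eta_p=\|\nabla H_p(z_0)-\nabla H_0(z_0)\|$, which tends to zero with $p$. Choose $s$ so that (8) holds and $2c_0\eta_p<r$ for $p$ within distance $s$ of $0$. The set $K$ does not depend on $p$.

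Fix such a $p$. In the $L^1$ metric, $K$ is complete, and $J_p$ is bounded and, by Gronwall's inequality, Lipschitz on $K$. Let $u^k$ be given by Ekeland's principle with $\varepsilon=1/k$. Write (10) for $u^k$ with $v=u^l$, and for $u^l$ with $v=u^k$, and add. Corollary 1 gives

$$\|u^k-u^l\|\le2c_0(1/k+1/l).$$

Hence $u^k$ converges to some $u_p\in K$, which minimizes $J_p$ over $K$. By Theorem 1, $u_p$ is a strict local minimizer, and its triple satisfies $\|z_p-z_0\|\le2c_0\eta_p$. For $p=0$ we recover the given triple, since $\eta_0=0$.

Adding the inequalities (10) for $u_p$ and $u_q$, with $\varepsilon=0$, gives

$$(u_q-u_p)^T\big(\nabla_uH_q(z_q)-\nabla_uH_q(z_p)\big)\le|\nabla_u(H_q-H_p)(z_p)|\,|u_q-u_p| .$$

For the Hamiltonian $H_q$ and the pair $z_q,z_p$, the other two residuals in Corollary 1 are $V(f_q-f_p)(x_p,u_p)$ and $V^*\nabla_x(H_q-H_p)(z_p)$. Both are bounded by $D(p,q)$, so $\|z_q-z_p\|\le2c_0D(p,q)$. Finally, the differential equations give

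$$\begin{aligned}|\dot x_q-\dot x_p|&\le(\beta+1)|z_q-z_p|+|(f_q-f_p)(x_p,u_p)|,\\ |\dot\lambda_q-\dot\lambda_p|&\le(\beta+1)|z_q-z_p|+|\nabla_x(H_q-H_p)(z_p)|.\end{aligned}$$

Taking $L^\theta$ norms proves (13). The convergence of $z_p$ to $z_0$ follows from $D(0,p)\le3\eta_p$. □
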